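# Minimax Estimation Error of Source Hypothesis Transfer for Zero-Shot Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can predict in an unseen domain by regressing the outputs of $T$ source hypotheses on domain attributes. Sakai bounded the $\ell_p$ estimation error of this method by twice the error $\xi$ of the source hypotheses, plus a Rademacher complexity and a term of order $T^{-1/2}$. We sharpen this bound, still allowing the source hypotheses to depend arbitrarily on all seen domains. For every $p>1$ and every function class, our bound has the best possible leading constant on the source error and gives fast rates when the class fits well. It is minimax optimal in all parameters for $1<p<2$, and optimal up to a logarithmic factor in one term for $p\ge2$. For linear models under the squared loss we close this gap. With best-in-class risk $r$ and confidence $1-\delta$, the dimension-free minimax error has order
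$$\xi+\sqrt{\frac{r+\xi\ln T}{T}}+\frac{\ln(1/\delta)}{T}.$$
The factor $\ln T$ is caused by dependence of the source hypotheses on other domains, and no learner can avoid it.

**Keywords:** Hypothesis transfer learning, Zero-shot domain adaptation, Minimax rates

## 1 Introduction

A retailer may need a forecast for a product it has never sold, while holding only the trained predictors for its existing products. Zero-shot domain adaptation (ZSDA) links old and new domains through attribute vectors [25]. Sakai [21] showed how to do this without source data: fit a function of the attributes to the outputs of the source hypotheses. The method is called *model collaboration* (MC).

These outputs differ from ordinary noisy labels. They can be biased, and under multi-task training each can depend on every seen domain. The main theorem of [21] allows both effects and charges $2\xi$ for them, where $\xi$ is the average loss of the source hypotheses. Its proof, however, applies the triangle inequality to $|y-y'|^p$, which requires $p=1$. For $p>1$ the stated bound can fail (Section 3.2). The bound also does not improve when the model fits well.

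In this paper, we prove the following under the assumptions of [21]. Here $r$ is the best risk in the class and $\rho$ is its worst-case Rademacher complexity.

- **Source error.** Its cost is $c_p\xi$ for $1<p\le2$, where $c_p<2$ and $c_2=1$. For $p>2$ it is $\binom p2\xi^{2/p}r^{1-2/p}+O(\xi)$. These constants cannot be lowered (Theorem 5 and Proposition 7).
- **General models.** For $1<p<2$, the minimax error has order $\xi+r^{1-1/p}\rho+\rho^p+\ln(1/\delta)/T$. For $p\ge2$, our bounds match except for a logarithmic factor on $\rho^2$ (Theorems 5 and 8).
- **Linear models.** For $p=2$, a term $\sqrt{\xi\ln T/T}$ appears. It is necessary for every learner, and a two-stage version of MC attains it (Theorem 6 and Corollary 10).

**Table 1.** Bounds for general function classes.

| | This paper | Sakai [21] | Srebro et al. [22] |
|---|---|---|---|
| Exponents covered by the proof | $p>1$ | $p=1$ | $p\ge2$ |
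| Arbitrary source hypotheses | ✓ | ✓ | – |
| Faster rate for small $r$ | ✓ | – | ✓ |
| Confidence term $\ln(1/\delta)/T$ for all $r$ | ✓ | – | – |

## 2 Related Work

For i.i.d. labels, fast rates follow from local and offset Rademacher complexities [2, 24]. Closest to the statistical part of our bound is the result of Srebro, Sridharan and Tewari [22] for smooth losses. Its complexity terms are $\rho\sqrt r\ln^{3/2}T+\rho^2\ln^3T$. It does not cover $p<2$, where the loss is not smooth. In binary classification, logarithm-free bounds of this form were recently obtained by Mathiasen, Qian and Zhivotovskiy [15].

Estimated labels can be treated as a nuisance fitted on a separate sample [9]. Adversarial labels in regression have been studied under moment or Gaussian assumptions on the design [7, 8]. In classification they are known as nasty classification noise [5], for which Blanc [3] studies the optimal leading constant. Larsen, Pabbaraju and Shetty [13] show that adaptively inserted examples can make known optimal classifiers suboptimal. Our logarithmic lower bound is in a similar spirit, but it changes only labels and holds for all learners.

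Our proofs use several existing ideas:

- the split of the excess loss into a linear and a curved part [17];
- the rescaling argument of [2];
- margin covers [1] and their link to Rademacher complexity [22];
- the repetition of points used for equal-norm type 2 [11];
- the energy inequality for gradient descent [6, 10] and the online-to-batch argument of [12].

For $p\le2$, our constant $c_p$ coincides with Pinelis's optimal constant in the von Bahr–Esseen inequality [19].

## 3 Problem Setting and Background

### 3.1 Problem Setting

Fix a test input $\boldsymbol x'$. The attribute vectors $a_1,\dots,a_T$ of the seen domains are i.i.d. from an unknown distribution $\eta$, which may be discrete. The true response to $\boldsymbol x'$ in a domain with attributes $a$ is $f(a)$.

The learner sees the $a_t$ and the outputs $y_t=\widehat h^{(t)}(\boldsymbol x')$ of the source hypotheses. **The $y_t$ may depend arbitrarily on $f$, $\eta$ and all of $a_1,\dots,a_T$.** For $p>1$, define
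$$R_{\rm U}(g)=\mathrm E_\eta|g(a)-f(a)|^p,\qquad \widehat R_{\rm S}(g)=\frac1T\sum_t|g(a_t)-f(a_t)|^p,$$
$$\widehat R_{\rm MC}(g)=\frac1T\sum_t|g(a_t)-y_t|^p,\qquad \xi=\frac1T\sum_t|y_t-f(a_t)|^p .$$

Let $\mathcal G$ be a class with $|g-f|\le M$ for all $g\in\mathcal G$. Dividing $g$, $f$ and $y_t$ by $M$, we take $M=1$ throughout. Let $g^*$ minimize $R_{\rm U}$ over $\mathcal G$, and put $r=R_{\rm U}(g^*)$. The estimation error of $\widehat g$ is $R_{\rm U}(\widehat g)-r$. As in [21], we assume that minimizers exist and leave measurability implicit.

### 3.2 The Existing Bound

Let $\mathfrak R_T=\mathrm E\sup_{g\in\mathcal G}\frac1T\sum_t\sigma_tg(a_t)$, where the $\sigma_t$ are independent uniform signs. Theorem 2 of [21] states that a minimizer $\widehat g$ of $\widehat R_{\rm MC}$ over $\mathcal G$ satisfies, with probability at least $1-\delta$,
$$R_{\rm U}(\widehat g)-r\le2\xi+4p\,\mathfrak R_T+2\sqrt{\frac{\ln(2/\delta)}{2T}}.\tag{1}$$

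For a counterexample with $p>1$, let $\mathcal G$ consist of the constants $0$ and $1$, let $f=0$, and let every $y_t$ be slightly above $1/2$. Then the error is $1$, while $2\xi$ is close to $2^{1-p}<1$ and the other terms vanish as $T\to\infty$. For $p>2$, Theorem 8 shows that no learner satisfies (1), whatever constant multiplies $\xi$.

## 4 Proposed Method

### 4.1 Convexified Model Collaboration

Let $\mathcal K$ be the convex hull of $\mathcal G$, which has the same Rademacher complexity. Our first estimator is
$$\widehat g\in\operatorname*{argmin}_{g\in\mathcal K}\widehat R_{\rm MC}(g).\tag{2}$$
It has no hyperparameter. For convex $\mathcal G$ it is the estimator analyzed in [21].

### 4.2 Two-Stage Model Collaboration

Let $p=2$ and $\mathcal G=\{a\mapsto w^\top a:\|w\|\le C_w\}$, with the attributes scaled so that $\sup\|a\|=1$. Both $w^\top a$ and $-w^\top a$ are within $1$ of $f(a)$, so $C_w\le1$. Let $\Pi$ be the projection onto $\{\|w\|\le C_w\}$.

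The method takes $\varepsilon\in(0,1)$, $\kappa\ge2$ and a bound $\bar\xi$ on the source error. Assume $T\ge10/\varepsilon$ and put $T_0=\lceil\varepsilon T/10\rceil$.

1. Starting from $w_1=0$, compute
$$w_{t+1}=\Pi\big(w_t-\kappa^{-1}(w_t^\top a_t-y_t)a_t\big),\qquad t\le T_0,$$
and set $\widetilde w=T_0^{-1}\sum_{t\le T_0}w_t$.
2. Output a minimizer $\widehat w$ of $\sum_{t>T_0}(w^\top a_t-y_t)^2$ subject to $\|w\|\le C_w$ and $\|w-\widetilde w\|^2\le T\bar\xi/\kappa$.

The first stage limits how far the source errors can move the parameter. The second stage removes the part of that movement which the remaining domains can detect.

## 5 Theoretical Analysis

### 5.1 Notations and Assumptions

Let $\rho\in(0,1]$ be any number with
$$\sup_{a_1,\dots,a_T}\mathrm E_\sigma\sup_{g\in\mathcal G}\frac1T\sum_t\sigma_tg(a_t)\le\rho .$$
For the linear model we take $\rho=C_w/\sqrt T$. Fix $\varepsilon,\delta\in(0,1)$ and set
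$$s=\min\{p,2\},\qquad \tau=\frac{\ln(e/\delta)}T,\qquad \Lambda=\begin{cases}1,&p<2,\\ \ln^{2+\varepsilon}(e/\rho),&p\ge2.\end{cases}$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $\varepsilon$ and may change between lines. A union bound over a fixed number of events changes only $C$. We write $P$ for expectation under $\eta$ and $P_n$ for the average over $n$ of the seen domains.

Let $\phi(x)=|x|^p$ and $D(x,h)=\phi(x+h)-\phi(x)-\phi'(x)h$. For $h\ne0$,
$$c\,h^2(|x|+|h|)^{p-2}\le D(x,h)\le C\,h^2(|x|+|h|)^{p-2}.\tag{3}$$
By homogeneity it suffices to check this on $|x|+|h|=1$. There $D/h^2$ is positive and continuous, and it tends to $\binom p2$ as $h\to0$.

Define
$$c_p=\begin{cases}\sup_xD(x,1),&p\le2,\\ \binom p2,&p>2.\end{cases}$$
For $p\le2$ we have $|\phi'(x+v)-\phi'(x)|\le p2^{2-p}|v|^{p-1}$. Hence $1\le c_p\le2^{2-p}<2$.

Let $g^\circ$ minimize $R_{\rm U}$ over $\mathcal K$. For $g\in\mathcal K$, put
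$$L_g=\phi'(g^\circ-f)(g-g^\circ),\qquad D_g=D(g^\circ-f,\,g-g^\circ),$$
$$\mathcal E(g)=R_{\rm U}(g)-R_{\rm U}(g^\circ)=PL_g+PD_g .$$
The estimation error of $g$ is at most $\mathcal E(g)$. Optimality of $g^\circ$ and (3) give
$$PL_g\ge0,\qquad 0\le D_g\le C,\qquad L_g^2\le CD_g.\tag{4}$$

We use four published results.

- **Contraction** [14, 16]. If $\varphi_i$ is $b_i$-Lipschitz, then $\mathrm E\sup_g\sum_i\sigma_i\varphi_i(g(a_i))\le\mathrm E\sup_g\sum_i\sigma_ib_ig(a_i)$.
- **Bousquet's inequality** [4]. If $|h|\le b$ and $Ph^2\le u$ on a class, then $Z=\sup_h(P-P_n)h$ satisfies $Z\le2\mathrm EZ+\sqrt{2ux/n}+3bx/n$ with probability at least $1-e^{-x}$.
- **Entropy bound** [20, Theorem 4.4]. Let $\alpha\in(0,1/2)$. Suppose that a $[0,1]$-valued class on at most $n$ points $\beta$-shatters no set of more than $d>0$ points, where $\beta=c_0\varepsilon\alpha$ and $c_0$ is absolute. Then it has a sup-norm $\alpha$-cover of log-size at most $C_{\varepsilon,\alpha}\,d\ln^{1+\varepsilon}(e^2+n/d)$. A set is $\beta$-shattered if, for some levels $l_i$, every pattern of the conditions "$\le l_i$" and "$\ge l_i+\beta$" is realized.
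- **Oliveira's inequality** [18, Lemma 1]. Let $Y_i$ be i.i.d. vectors with $\|Y_i\|\le b$ and $\|\mathrm EY_iY_i^\top\|\le1$. For $0<\theta\le1$, the event $\|n^{-1}\sum_iY_iY_i^\top-\mathrm EY_1Y_1^\top\|>\theta$ has probability at most $(2n)^2e^{-c_1n\theta^2/b^2}$, where $c_1$ is absolute.

### 5.2 Results for General Models

The first lemma takes the place of the triangle inequality. For $p=2$ it is a familiar property of projections onto convex sets.

**Lemma 1.** *Let $\widehat g$ minimize $\widehat R_{\rm MC}$ over a convex set. Every $g$ in that set satisfies*
$$\widehat R_{\rm S}(\widehat g)-\widehat R_{\rm S}(g)\le\begin{cases}c_p\xi,&p\le2,\\ c_p\,\xi^{2/p}\big(\widehat R_{\rm S}(g)^{1/p}+2\xi^{1/p}\big)^{p-2},&p>2.\end{cases}$$

*Proof.* Put $u_t=\widehat g(a_t)-y_t$, $\zeta_t=y_t-f(a_t)$ and $h_t=g(a_t)-\widehat g(a_t)$. Convexity gives $\phi(u_t+\zeta_t+h_t)\ge\phi(u_t)+\phi'(u_t)(\zeta_t+h_t)$, so
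$$\phi(u_t+\zeta_t)-\phi(u_t+\zeta_t+h_t)\le D(u_t,\zeta_t)-\phi'(u_t)h_t .$$
Optimality of $\widehat g$ gives $\sum_t\phi'(u_t)h_t\ge0$. Therefore
$$\widehat R_{\rm S}(\widehat g)-\widehat R_{\rm S}(g)\le\frac1T\sum_tD(u_t,\zeta_t).$$

For $p\le2$, homogeneity gives $D(u,\zeta)\le c_p|\zeta|^p$.

For $p>2$, Taylor's formula gives $D(u,\zeta)\le c_p\zeta^2(|u|+|\zeta|)^{p-2}$. By the Hölder and Minkowski inequalities, the average is at most $c_p\xi^{2/p}(\widehat R_{\rm MC}(\widehat g)^{1/p}+\xi^{1/p})^{p-2}$. Finally,
$$\widehat R_{\rm MC}(\widehat g)^{1/p}\le\widehat R_{\rm MC}(g)^{1/p}\le\widehat R_{\rm S}(g)^{1/p}+\xi^{1/p}.\qquad\square$$

The next three lemmas do not involve the source hypotheses.

**Lemma 2.** *For any $n\le2T$ points $a_i$ and any $b_i$-Lipschitz functions $\varphi_i$,*
$$\mathrm E_\sigma\sup_{g\in\mathcal K}\sum_{i\le n}\sigma_i\varphi_i(g(a_i))\le4\rho\Big(T\sum_ib_i^2\Big)^{1/2}.$$

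*Proof.* Scale so that $\sum_ib_i^2=2T$. Let $Z_i$ be independent sums of $k_i=\lceil b_i^2\rceil$ independent signs. Khintchine's inequality [23] gives $b_i\le\sqrt2\,\mathrm E|Z_i|$. Since $Z_i$ has the law of $\sigma_i|Z_i|$, contraction and Jensen's inequality bound the left side by $\sqrt2\,\mathrm E\sup_g\sum_iZ_ig(a_i)$.

The last sum is a Rademacher sum over $\sum_ik_i\le4T$ points, counted with repetition. Adding points does not decrease its expected supremum. Padding to $4T$ points and splitting into four groups gives the bound $4\sqrt2\,T\rho$, as claimed. □

**Lemma 3.** *Let $\mathcal H\ni0$ be a class bounded by $b$, let $\lambda>0$, and let $T/2\le n\le T$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$(P-P_n)h\le\lambda Ph^2+4\,\mathrm E\sup_{h'\in\mathcal H}(P-P_n)h'+C_{b,\lambda}\tau .$$

*Proof.* Let $m$ be the expected supremum and $x=\ln(1/\delta)$. Define $u$ by $\lambda u=4m+(2/\lambda+6b)x/n$. The functions $uh/\max\{u,Ph^2\}$ have second moments at most $u$. Their expected supremum is at most $m$, because $0\in\mathcal H$. By Bousquet's inequality, their supremum is at most
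$$2m+\frac{\lambda u}2+\frac{x}{\lambda n}+\frac{3bx}n=\lambda u .$$
Thus $(P-P_n)h\le\lambda\max\{u,Ph^2\}$. □

By symmetrization and Lemma 2, the expected supremum for $\{L_g\}$ is at most $C\rho\,(P|g^\circ-f|^{2p-2})^{1/2}\le C\rho\,r^{1-1/s}$. The last step uses Jensen's inequality if $p\le2$, and $|g^\circ-f|\le1$ otherwise. So Lemma 3 and (4) give, with probability at least $1-\delta$,
$$(P-P_n)L_g\le\varepsilon PD_g+C(r^{1-1/s}\rho+\tau)\qquad\text{for all }g\in\mathcal K.\tag{5}$$

**Lemma 4.** *With probability at least $1-\delta$, every $g\in\mathcal K$ satisfies*
$$(P-P_T)D_g\le\varepsilon PD_g+C(\Lambda\rho^s+\tau).$$

*Proof.* Let $|x|\le1$ and $0<|h|\le2$. Convexity in $h$ and (3) give
$$|\partial_hD(x,h)|\le D(x,2h)/|h|\le CD(x,h)/|h|,\qquad D(x,h)^{1/s}\le C|h|.$$
Hence $D^{1/s}$ is $C$-Lipschitz in $h$. For a suitable $c$, the function $v_g=cD_g^{1/s}$ therefore takes values in $[0,1]$, and $v_g(a)$ is a $1$-Lipschitz function of $g(a)$.

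Choose $q\in(1,2)$ with $q^{2s+1}\le1+\varepsilon$, and put $\gamma_k=q^{-k}$ for $k\ge1$.

*One level.* Fix $k$ with $\gamma_k\ge\rho$, and consider the class $\{\min(v_g/(2\gamma_k),1)\}$ on any $2T$ points. If it $\beta$-shatters $d$ points, Lemma 2 gives $d\beta/2\le2\rho\sqrt{Td}/\gamma_k$. Thus $d\le16T\rho^2/(\beta\gamma_k)^2$. By the entropy bound, the class has a cover of radius $(q-1)/4$ and log-size at most
$$H_k=CT(\rho/\gamma_k)^2\ln^{1+\varepsilon}(e\gamma_k/\rho).$$
Threshold the centers at $(q+1)/4$. This yields at most $e^{H_k}$ subsets of the $2T$ points. For each $g$, one of them, $A$, satisfies $\{v_g>q\gamma_k\}\subseteq A\subseteq\{v_g>\gamma_k\}$ on these points.

Let $W_k=\sup_g[P(v_g>q\gamma_k)-qP_T(v_g>\gamma_k)]$. Choose $\lambda>0$, depending only on $q$, with $e^\lambda+e^{-q\lambda}\le2$. With an independent copy $(a'_t)$ of the sample, Jensen's inequality gives
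$$\mathrm Ee^{\lambda TW_k}\le\mathrm E\sum_A\prod_t\exp\big(\lambda\mathbf 1_A(a'_t)-q\lambda\mathbf 1_A(a_t)\big).$$
Swap each pair $(a_t,a_t')$ independently with probability $1/2$. This preserves the law of the sample and the family of sets. Each factor then averages to $1$, $e^{\lambda(1-q)}$ or $(e^\lambda+e^{-q\lambda})/2$. Hence $\mathrm Ee^{\lambda TW_k}\le e^{H_k}$.

By Markov's inequality and a union bound, with probability at least $1-\delta$, all these levels satisfy
$$W_k\le\frac{H_k+k+\ln(1/\delta)}{\lambda T}.$$

*Summing the levels.* Put $\omega_k=\gamma_k^s-\gamma_{k+1}^s$. For $v\in[0,1]$,
$$\sum_k\omega_k\mathbf 1\{v>\gamma_k\}\le v^s\le q^{2s}\sum_k\omega_k\mathbf 1\{v>q\gamma_k\}.$$
The levels with $\gamma_k<\rho$ have total weight at most $\rho^s$. Therefore
$$q^{-2s}Pv_g^s\le qP_Tv_g^s+\rho^s+C\tau+C\rho^s\sum_{k:\gamma_k\ge\rho}(\gamma_k/\rho)^{s-2}\ln^{1+\varepsilon}(e\gamma_k/\rho).$$
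If $s<2$, the last sum is bounded by a convergent series. If $s=2$, it has at most $C\ln(e/\rho)$ terms. In both cases it is at most $C\Lambda$. Thus $PD_g\le(1+\varepsilon)P_TD_g+C(\Lambda\rho^s+\tau)$, which implies the claim. □

These lemmas give our replacement for (1).

**Theorem 5.** *Let $p>1$ and let the source hypotheses be arbitrary. With probability at least $1-\delta$, the estimator (2) satisfies*
$$R_{\rm U}(\widehat g)-r\le(1+\varepsilon)\,c_p\,\xi^{s/p}r^{1-s/p}+C\Big(\min\big\{\mathfrak R_T,\ r^{1-1/s}\rho+\Lambda\rho^s\big\}+\tau+\xi\,\mathbf 1\{p>2\}\Big).$$
*For $p\le2$, the first term is $(1+\varepsilon)c_p\xi$.*

*Proof.* We may assume $\varepsilon\le1/4$. Put $\widehat{\mathcal E}(g)=\widehat R_{\rm S}(g)-\widehat R_{\rm S}(g^\circ)=P_T(L_g+D_g)$. Adding (5) and Lemma 4, and using $PD_g\le\mathcal E(g)$, we get
$$(1-2\varepsilon)\mathcal E(g)\le\widehat{\mathcal E}(g)+C(r^{1-1/s}\rho+\Lambda\rho^s+\tau)\qquad\text{for all }g\in\mathcal K.$$

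The same inequality holds with remainder $C(\mathfrak R_T+\tau)$. To see this, apply Lemma 3 to $\{L_g+D_g\}$. Its second moments are at most $C\mathcal E(g)$ by (4). Its expected supremum is at most $2p\,\mathfrak R_T$ by symmetrization and contraction.

It remains to bound $\widehat{\mathcal E}(\widehat g)$ by Lemma 1 with $g=g^\circ$. For $p\le2$, this gives $c_p\xi$. For $p>2$, Bernstein's inequality gives $\widehat R_{\rm S}(g^\circ)\le(1+\varepsilon)r+C\tau$. Using $(u+v)^{p-2}\le(1+\varepsilon)u^{p-2}+Cv^{p-2}$ for $u,v\ge0$, and $\xi^{2/p}\tau^{1-2/p}\le\xi+\tau$, we obtain
$$\widehat{\mathcal E}(\widehat g)\le(1+\varepsilon)^2c_p\xi^{2/p}r^{1-2/p}+C(\xi+\tau).$$
Replacing $\varepsilon$ by a small multiple of itself finishes the proof. □

For $p\le2$ and small $\varepsilon$, the coefficient of $\xi$ is below $2$. The complexity term never exceeds that of (1) by more than a constant factor, and the confidence term is $\tau$ in place of $\sqrt\tau$.

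### 5.3 Results for Linear Models

For the two-stage method, the logarithm multiplies only the source error.

**Theorem 6.** *In the setting of Section 4.2, the following holds with probability at least $1-\delta$. For all source hypotheses with $\xi\le\bar\xi$,*
$$R_{\rm U}(\widehat w)-r\le(1+\varepsilon)\xi+C\Big(\kappa\rho^2+\frac{r+\bar\xi\ln T}{\kappa}+\tau\Big).$$
*In particular, if $r\le\bar r$ and $\kappa=2+\sqrt{\bar r+\bar\xi\ln T}/\rho$, then*
$$R_{\rm U}(\widehat w)-r\le(1+\varepsilon)\xi+C\Big(\rho\sqrt{\bar r+\bar\xi\ln T}+\rho^2+\tau\Big).$$

*Proof.* We identify $w$ with $a\mapsto w^\top a$, so that $g^\circ=g^*=w^*$. Let $w_t^0$ be the first-stage iterates computed from the true labels $f(a_t)$, and let $w^0$ be their average. The vector $w^0$ depends only on $a_1,\dots,a_{T_0}$.

For any $\Delta$, $z$ and $\|a\|\le1$, put $e=\Delta^\top a-z$. Since $2e\,\Delta^\top a\ge e^2-z^2$,
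$$\|\Delta-\kappa^{-1}ea\|^2\le\|\Delta\|^2-\kappa^{-1}\big[(1-\kappa^{-1})e^2-z^2\big].\tag{6}$$

*Stability of the first stage.* Apply (6) with $\Delta=w_t-w_t^0$ and $z=y_t-f(a_t)$. The projection is nonexpansive, so $\|w_t-w_t^0\|^2\le T\xi/\kappa$ for all $t\le T_0$. Hence $w^0$ is feasible in the second stage, and
$$\|\widehat w-w^0\|^2\le4\min\{T\bar\xi/\kappa,\,1\}.\tag{7}$$

*Accuracy of $w^0$.* Apply (6) with $\Delta=w^0_t-w^*$ and $z_t=f(a_t)-w^{*\top}a_t$, so that $e_t=w_t^{0\top}a_t-f(a_t)$. Put $X_t=e_t^2-z_t^2\in[-1,1]$. Summing over $t\le T_0$ and using $\kappa\ge2$ gives
$$\sum_tX_t\le2\kappa C_w^2+\frac2\kappa\sum_tz_t^2 .$$
Given the past, $X_t$ has mean $\mathcal E(w_t^0)$ and second moment at most $4PD_{w_t^0}\le4\mathcal E(w_t^0)$. Since $\exp(-x)\le1-x+x^2$ on $[-1,1]$, the process $\exp\sum_t(\mathcal E(w_t^0)/16-X_t/8)$ is a supermartingale. With probability at least $1-\delta$, therefore,
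$$\sum_t\mathcal E(w^0_t)\le2\sum_tX_t+16\ln(1/\delta).$$
Bernstein's inequality for $\sum_tz_t^2$ and convexity of $\mathcal E$ now give
$$\mathcal E(w^0)\le C(\kappa\rho^2+r/\kappa+\tau).\tag{8}$$

*The second stage.* Let $P_n$ average over the last $n=T-T_0\ge(1-\varepsilon/5)T$ domains, and put $\widehat{\mathcal E}(w)=P_n(L_w+D_w)$. These attributes are independent of $w^0$. By Bernstein's inequality and (4), both $\widehat{\mathcal E}(w^0)$ and $P_nD_{w^0}$ are at most $2\mathcal E(w^0)+C\tau$. Lemma 1, applied to these domains and the feasible set, gives
$$\widehat{\mathcal E}(\widehat w)\le\frac Tn\,\xi+2\mathcal E(w^0)+C\tau.\tag{9}$$

Let $\Sigma=Paa^\top$, $\widehat\Sigma=P_naa^\top$, $\theta=\varepsilon/20$ and $\mu=C(\ln T/T+\tau)$, with $C$ large. Oliveira's inequality for $Y=(\Sigma+\mu I)^{-1/2}a$ gives $\widehat\Sigma\succeq(1-\theta)\Sigma-\theta\mu I$ with probability at least $1-\delta$.

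Put $u=\widehat w-w^0$ and $v=w^0-w^*$, and write $\|x\|_A^2=x^\top Ax$. Then
$$\begin{aligned}\|u+v\|_{\widehat\Sigma}^2&\ge(1-\theta)\|u\|_{\widehat\Sigma}^2-\|v\|_{\widehat\Sigma}^2/\theta,\\ \|u\|_{\widehat\Sigma}^2&\ge(1-\theta)\|u\|_\Sigma^2-\theta\mu\|u\|^2,\\ \|u\|_\Sigma^2&\ge(1-\theta)\|u+v\|_\Sigma^2-\|v\|_\Sigma^2/\theta .\end{aligned}$$
Here $\|v\|_\Sigma^2=PD_{w^0}$ and $\|v\|_{\widehat\Sigma}^2=P_nD_{w^0}$. Chaining the three inequalities yields
$$P_nD_{\widehat w}\ge(1-3\theta)PD_{\widehat w}-C\big(\mathcal E(w^0)+\tau+\mu\|u\|^2\big).$$
By (7), $\mu\|u\|^2\le C(\bar\xi\ln T/\kappa+\tau)$. Adding (5), with $\theta$ in place of $\varepsilon$, we get
$$(1-4\theta)\mathcal E(\widehat w)\le\widehat{\mathcal E}(\widehat w)+C\big(\mathcal E(w^0)+\rho\sqrt r+\bar\xi\ln T/\kappa+\tau\big).$$
Insert (8) and (9), and use $\rho\sqrt r\le\kappa\rho^2+r/\kappa$ and $(1-\varepsilon/5)^{-2}\le1+\varepsilon$. Every event used depends only on the attributes, so the bound holds for all source hypotheses at once. □

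### 5.4 Lower Bounds

A *learner* is any possibly randomized map from $(a_t,y_t)_{t\le T}$ to functions. It may know $\mathcal G$ and all stated parameters. A *problem* consists of $\eta$, $f$ and the source hypotheses, with $|g-f|\le1$ on $\mathcal G$.

Although $f$ is deterministic, we may use random labels in lower bounds. Take finitely many *cells*, each with a mass and a finitely supported law of a pair $(F,Y)\in[-\frac12,\frac12]^2$. Let the functions in $\mathcal G$ be constant on cells. Split each cell into $N$ attributes of equal mass. At each attribute, draw the true label and the source output independently from the cell's law.

As $N\to\infty$, the probability that an attribute is sampled twice tends to zero. Clipping $\widehat g$ to $[-\frac12,\frac12]$ does not increase its risk. Given the data, the labels at unseen attributes are independent. By Chebyshev's and Jensen's inequalities, $R_{\rm U}(\widehat g)$ is then at least the risk against $F$ of the cell averages of $\widehat g$, up to $o_P(1)$. The risk of a fixed $g\in\mathcal G$ converges to its risk against $F$. Hence lower bounds with random labels transfer to some fixed $f$, with an arbitrarily small loss in error and probability.

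**Proposition 7.** *Let $\mathcal G$ be the constants in $[-\frac12,\frac12]$. Suppose that a sequence of learners satisfies, on every problem and with probability at least $3/4$,*
$$R_{\rm U}(\widehat g)-r\le c'\xi^{s/p}r^{1-s/p}+C'\xi\,\mathbf 1\{p>2\}+\alpha_T,$$
*where $c',C'\ge0$ and $\alpha_T\to0$. Then $c'\ge c_p$.*

*Proof.* Use one cell. Let $X$ be finitely supported, with $|X|\le1/4$ and $\mathrm E\phi'(X)=0$. Let $Y=-X$ and $0<h\le1/4$. The problems $F=Y$ and $F=Y-h$ generate the same data, so both guarantees hold together with probability at least $1/2$.

In the first problem, $\xi=0$ and the unique best constant is $0$. The guarantee forces the average of $\widehat g$ toward $0$. In the second, $\xi=h^p$, $r=\mathrm E|X|^p$, and the constant $0$ has error $\mathrm ED(X,h)$. Letting $T\to\infty$ gives
$$\mathrm ED(X,h)\le c'h^s(\mathrm E|X|^p)^{1-s/p}+C'h^p\mathbf 1\{p>2\}.$$

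For $p\ge2$, take $X$ uniform on $\pm1/4$ and let $h\to0$. This gives $c'\ge\binom p2$.

For $p<2$, fix $x\ne0$. Let $X=xh$ with probability $1-\pi$, and $X=-\operatorname{sgn}(x)/4$ otherwise. Choose $\pi=O(h^{p-1})$ so that $\mathrm E\phi'(X)=0$. Then $\mathrm ED(X,h)\ge(1-\pi)h^pD(x,1)$. Letting $h\to0$ gives $c'\ge D(x,1)$, and we take the supremum over $x$. □

**Theorem 8.** *Let $p>1$, $\rho\in[T^{-1/2},1]$, $\bar\xi,\bar r\in[0,1]$ and $\delta\in[e^{-T},1/10]$. There is a class of worst-case Rademacher complexity at most $\rho$ with the following property. For every learner, some problem has $r\le\bar r$, has $\xi\le\bar\xi$ surely, and gives*
$$R_{\rm U}(\widehat g)-r\ge c\big(\bar\xi+\bar\xi^{s/p}\bar r^{1-s/p}+\bar r^{1-1/s}\rho+\rho^s+\tau\big)$$
*with probability at least $\delta$. Here $c$ depends only on $p$.*

*Proof.* It suffices to obtain the largest term, so we treat the terms separately. Each class below is a box $[-b,b]^d$ on $d$ cells, with value and label $0$ on one further cell. By the Cauchy–Schwarz inequality, its complexity is at most $b\sqrt{d/T}$.

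*Source error.* Take $d=1$ and $b=1/2$, with all mass on the first cell. Let $h=\bar\xi^{1/p}/4$. Let $X=0$ if $p\le2$, and let $X$ be uniform on $\pm\bar r^{1/p}/4$ otherwise. The two problems $Y=-X$, $F=Y\pm h$ generate the same data. In one of them, with probability at least $1/2$, the learner's average is at distance at least $h$ from the best constant. Its error is then at least $\mathrm ED(X,h)$, and (3) gives the first two terms.

*Complexity.* We use Assouad's method. Put $r'=\max\{\bar r,\rho^s\}$ and $k=r'^{1/s}/\rho\ge1$. For a small constant $c_*$, let
$$(\gamma,\mu)=\begin{cases}(c_*r'^{1/p},\,1),&p\le2,\\(c_*,\,r'),&p>2.\end{cases}$$
Since $\rho\ge T^{-1/2}$, we have $T\mu/k\ge1$. Take $d=\lceil T\mu/k\rceil$ cells of mass $k/(2T)$. Their total mass lies in $[\mu/2,\mu]$.

In cell $i$, let $F=Y\in\{\pm\gamma\}$ have mean $\omega_i\beta\gamma$, where the $\omega_i$ are independent uniform signs. Take $\beta=1/(4\sqrt k)$ if $\bar r\ge\rho^s$. Otherwise $k=1$, and we take $\beta=1$. The best prediction in cell $i$ is $\omega_ib$, where
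$$b=\gamma\tanh\frac{\operatorname{artanh}\beta}{p-1}\le\frac{C\gamma}{\sqrt k},$$
with $b=\gamma$ when $\beta=1$. For small $c_*$, we have $b\sqrt{d/T}\le C\gamma\sqrt\mu/k\le\rho/2$, and the best risk is at most $\bar r/2$.

A prediction $u$ with $\omega_iu\le0$ has conditional risk at least $\gamma^p$, by convexity. The prediction $\omega_i\gamma v$ has conditional risk at most $\gamma^p(1-p\beta v+Cv^2)$ for $0\le v\le1/2$. So a wrong sign costs at least $c\gamma^p\beta^2$.

Flipping $\omega_i$ changes the law of the data by at most $1/2$ in total variation. For $\beta=1$, this holds because cell $i$ is seen with probability at most $1/2$. Otherwise the Kullback–Leibler divergence is $\frac k2\beta\ln\frac{1+\beta}{1-\beta}\le\frac3{32}$, and Pinsker's inequality applies.

Each sign is therefore wrong with probability at least $1/4$. Hence at least $d/8$ signs are wrong with probability at least $1/7$. The error is then at least $c\gamma^p\mu/k\ge c\,r'^{1-1/s}\rho$, which gives the third and fourth terms.

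*Confidence.* Take $d=1$ and $b=1/2$, with mass $\pi=\ln(1/(2\delta))/(2T)\le1/2$ on the first cell. Its label is $1/2$ in one problem and $-1/2$ in the other, and the source hypotheses are exact. The cell is unseen with probability $(1-\pi)^T\ge2\delta$. In one of the two problems, the error is at least $2^{-p}\pi\ge c\tau$ with probability at least $\delta$. □

Thus Theorem 5 is minimax optimal for $1<p<2$. For $p\ge2$, it is optimal whenever $\bar\xi\ge\Lambda\rho^2$ or $\bar r\ge\Lambda^2\rho^2$.

In the remaining range, dependence between domains matters. The source hypotheses can err on a frequent attribute that happens to be rare in the sample.

**Lemma 9.** *Let $T$ exceed an absolute constant, and put $\ell=\frac14\ln T$. Let $d\ge8$ be an integer and $0<\gamma\le1/2$. For every learner, there are a distribution on $\{0,\boldsymbol e_1,\boldsymbol e_2,\dots\}$ with finite support, a function $f(a)=w^\top a$, and source hypotheses such that:*

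- *$w$ has $d$ entries equal to $\gamma$ and all other entries equal to $0$;*
- *$\xi\le8\gamma^p\ell/(dT)$ surely;*
- *$R_{\rm U}(\widehat g)\ge2^{-p-1}\gamma^p\ell/T$ with probability at least $1/4$.*

*Proof.* Let $N=\lceil\sqrt T\rceil$. Choose a uniform $d$-subset $I$ of $\{1,\dots,N+d\}$. Call its elements *light* and the others *heavy*. A light basis vector has mass $\ell/(dT)$ and label $\gamma$. A heavy one has mass $\ell/T$ and label $0$. The remaining mass is at the origin. Let $n_i$ count the occurrences of $\boldsymbol e_i$ in the sample.

Draw an independent $K\sim\mathrm{Poisson}(\ell/d)$. If $K\le8\ell/d$ and some heavy index has count $K$, choose such an index $J$ uniformly. The source hypotheses then output $\gamma$ at $\boldsymbol e_J$. All other outputs are exact. This gives the bound on $\xi$.

We compare this with an ideal experiment. There, $J$ is a uniform heavy index, and the counts are independent Poisson variables with mean $\ell/d$ on $I\cup\{J\}$ and mean $\ell$ elsewhere. The total variation distance between the two laws of $(I,J,(n_i))$ has three contributions.

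1. The total count of the basis vectors is binomial with success probability $\pi=(N+1)\ell/T$. It is within $\pi$ of the Poisson law with the same mean. So replacing the true counts by independent Poisson counts costs at most $\pi$.
2. By Markov's inequality, $K>8\ell/d$ has probability at most $1/8$.
3. Fix $K=k\le8\ell/d\le\ell$. Put $q_k=e^{-\ell}\ell^k/k!\ge T^{-1/4}$. Let $N_k\sim\mathrm{Binomial}(N,q_k)$ be the number of heavy indices with count $k$, and let $Q$ be the product Poisson law of the heavy counts. A pair $(\boldsymbol n,j)$ with $n_j=k$ has probability $Q(\boldsymbol n)/N_k$ in the true experiment with Poisson counts. In the ideal experiment, given $n_J=k$, its probability is $Q(\boldsymbol n)/(Nq_k)$. The distance is thus at most
$$\mathrm E\Big|\frac{N_k}{Nq_k}-1\Big|\le(Nq_k)^{-1/2}\le T^{-1/8}.$$

For large $T$, these sum to at most $1/4$.

The learner's input is determined by the counts, the set $I\cup\{J\}$ and an independent random ordering. (Define its output arbitrarily if the ideal counts sum to more than $T$.) In the ideal experiment, given this information, $J$ is uniform on the $d+1$ elements of that set.

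Suppose that $\widehat g\ge\gamma/2$ on at least half of these elements. Then $J$ is among them with probability at least $1/2$, and the risk is at least $(\gamma/2)^p\ell/T$. Otherwise $\widehat g<\gamma/2$ on at least $d/2$ light vectors, and the risk is at least $(\gamma/2)^p\ell/(2T)$.

The stated risk therefore occurs with probability at least $1/4$ in the true experiment. By averaging, this holds for some fixed $I$. □

**Corollary 10.** *Let $p=2$ and consider the linear model with $\|a\|\le1$ and $C_w=1/2$, in sufficiently high dimension. Let $T$ exceed an absolute constant, and let $\bar\xi,\bar r\in[0,1]$ and $\delta\in[e^{-T},1/10]$. Consider the smallest error that a learner can guarantee, with failure probability below $\delta$, on all problems with $\xi\le\bar\xi$ and $r\le\bar r$. Up to absolute constant factors, it equals*
$$\bar\xi+\sqrt{\frac{\bar r+\bar\xi\ln T}{T}}+\frac{\ln(1/\delta)}T .$$

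*Proof.* The upper bound is Theorem 6 with $\varepsilon=1/2$ and $\delta/2$ in place of $\delta$.

For the lower bound, first use Theorem 8 with $\rho=T^{-1/2}$. Its boxes satisfy $b\sqrt d\le1/2$. Place the attributes of cell $i$ arbitrarily close to $\boldsymbol e_i$, and the further cell at the origin. The linear model then contains the comparators up to an arbitrarily small error, and enlarging the class only lowers $r$. This gives every term except $\sqrt{\bar\xi\ln T/T}$.

That term exceeds $\bar\xi+1/T$ only if $1/(T\ln T)\le\bar\xi\le\ln T/T$. In this range, apply Lemma 9 with
$$d=\max\Big\{8,\Big\lceil\sqrt{2\ell/(T\bar\xi)}\Big\rceil\Big\},\qquad\gamma=\frac1{2\sqrt d}.$$
Then $\|w\|=1/2$, $r=0$ and $\xi\le2\ell/(d^2T)\le\bar\xi$. With probability at least $1/4$, the error is at least $\ell/(32dT)\ge c\sqrt{\bar\xi\ln T/T}$. □

Lemma 9 also shows that the change at $p=2$ in Theorem 5 is unavoidable. Let $p\ge2$, $\gamma=1/2$ and $d=\max\{8,\lceil\sqrt\ell\rceil\}$, and let $\mathcal G$ be the set of possible $f$ in the lemma. Then $r=0$, and we may take $\rho=\sqrt{d/T}$. At constant confidence, $\xi+\rho^2+\tau=O(\sqrt\ell/T)$, while the error is at least $c\ell/T$. So no learner satisfies the bound of Theorem 5 with $\Lambda=o(\sqrt{\ln T})$.

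## 6 Conclusions

We determined how errors in arbitrary source hypotheses enter the estimation error of model collaboration, including the best leading constant for every $p>1$. Our bounds give the minimax rate for general classes when $1<p<2$, and for high-dimensional linear models when $p=2$. In the latter case, the optimal method uses upper bounds on $\xi$ and $r$.

One gap remains. For general classes and $p\ge2$, we have shown only that the best factor $\Lambda$ lies between the orders $\ln^{1/2}(e/\rho)$ and $\ln^{2+\varepsilon}(e/\rho)$.
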